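# A Direct Proof of the Error Bound for Variational Inequality Estimation of Granger Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Granger causal graphs over binary time series can be fitted by solving a monotone variational inequality (VI). The main guarantee for this estimator, due to Wei, Xie, Josef and Kamaleswaran, is a non-asymptotic bound on its Euclidean error for a general monotone link function. The existing argument applies a martingale tail inequality to each coordinate, takes a union bound, and appeals to the theory of strongly monotone vector fields. We give a self-contained proof that consists of one scalar recursion for the noise and one substitution into the VI. It needs no martingale tail inequality, no optimization of a Chernoff parameter, no union bound and no lemma on variational inequalities. It yields the full theorem with its stated constant, and replaces the factor $\log(2N/\epsilon)$ by $\log(4/\epsilon)$, where $N$ is the number of parameters per node and $\epsilon$ is the failure probability.

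## 1 Introduction

A clinician who receives an automated sepsis alert needs to know what prompted it. Granger causal graphs offer such an explanation, since each edge records that the history of one physiologic derangement helps to predict another. The explanation is useful only if the fitted edge weights are accurate, and their accuracy has to be established from a finite record of dependent observations.

Wei et al. [2021] describe such records by a generalized linear model (GLM), called a discrete Hawkes network, and fit it by solving a monotone VI. Their Theorem 1 states that, with probability at least $1-\epsilon$, the error after $T$ time steps is at most

$$
\frac{M_w}{m_g\lambda_1}\sqrt{\frac{N\log(2N/\epsilon)}{T}}.
$$

Here $M_w$ bounds the features, $m_g$ bounds the slope of the link from below, and $\lambda_1$ is the least eigenvalue of the empirical Gram matrix. Although the conclusion concerns a Euclidean norm, their proof treats the accumulated noise one coordinate and one sign at a time, and then recombines the $2N$ tail bounds.

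In this work, we follow the squared Euclidean norm directly. If $S_t$ is the normalized noise accumulated up to time $t$, we consider

$$
U_t=\exp\left(\frac{2\|S_t\|_2^2}{T+t}\right).
$$

Expanding the square shows that the mean of $U_t$ grows by a factor of at most $e^{2/(T+t)}$ at step $t$. These factors multiply to at most $4$, so Markov's inequality controls $\|S_T\|_2$. Testing the VI on the segment from the true parameter to the estimate then gives the theorem.

**Related work.** The VI approach to GLMs is due to Juditsky and Nemirovski [2019], and Juditsky et al. [2020] developed it for interacting Bernoulli processes. The simplest earlier route to the theorem that we know combines the deterministic argument of Juditsky and Nemirovski [2019, Lemma 3.1 and Proposition 4.1] with the inequality of Hoeffding [1963] and Azuma [1967] in each coordinate. Juditsky et al. [2020] and Wei et al. [2021] both proceed in this way. More recently, Zhu et al. [2025, Theorem 4.3] obtained a bound of the same form for independent data under a strong Minty condition. Our deterministic step is a condensed form of the argument of Juditsky and Nemirovski, and the device of testing along a segment goes back to Minty [1962].

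Dimension-free concentration for vector martingales is classical [Kallenberg and Sztencel, 1991; Pinelis, 1994]; see Juškevičius and Šileikis [2026] for recent refinements. Potentials of the shape of $U_t$ occur in the normal mixture method [Robbins, 1970], in online learning [McMahan and Orabona, 2014] and in stochastic approximation [Chen et al., 2023]. The closest technique to ours is that of Liu et al. [2023], who build on Chung and Lu [2006] and Harvey et al. [2019]. They analyze stochastic gradient methods with decreasing weights that absorb the variance of a martingale cross term, and our recursion is an instance of this idea. Our contribution is to observe that, for binary responses, the weights $2/(T+t)$ reduce the probabilistic analysis to a few lines and give the constant that the theorem requires.

## 2 Problem set-up and model

### 2.1 Observations

The data consist of $N_1\ge1$ binary node series $y_t^{(i)}$, together with $N_2$ exogenous series and $N_3$ static variables. Let $\mathcal H_t$ be the $\sigma$-field generated by all observations up to time $t$, including the static variables and the initial history.

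Fix a memory depth $d\ge1$. The feature vector $w_t\in\mathbb R^N$ lists a constant $1$, the static variables, and the values of all series at times $t-d,\dots,t-1$. Thus $w_t$ is $\mathcal H_{t-1}$-measurable, and

$$
N=1+N_3+dN_2+dN_1\ge2 .
$$

### 2.2 Discrete Hawkes network

**Model formulation.** Each node $i$ has its own parameter $\theta_i^{\rm true}\in\mathbb R^N$, which is estimated separately. We fix an arbitrary node and write $y_t=y_t^{(i)}$ and $\theta^\star=\theta_i^{\rm true}$. The model is

$$
p_t:=\mathbb P(y_t=1\mid\mathcal H_{t-1})=g(w_t^\top\theta^\star),\qquad t=1,\dots,T, \tag{1}
$$

where the link function $g$ maps an interval $I\subseteq\mathbb R$ into $[0,1]$.

**Granger causality.** A series Granger-causes node $i$ when at least one of its $d$ lags has a nonzero coefficient in $\theta^\star$. An error bound for $\theta^\star$ therefore controls the weights of all edges entering that node.

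## 3 Estimation by variational inequality

**Estimation method.** Let $\Theta\subseteq\mathbb R^N$ be a convex set that contains $\theta^\star$, with $w_t^\top\theta\in I$ for all $\theta\in\Theta$ and $t\le T$. This set may depend on the data, as it does in the examples of Wei et al. [2021]. The empirical vector field is

$$
F(\theta)=\frac1T\sum_{t=1}^T w_t\big(g(w_t^\top\theta)-y_t\big).
$$

The estimator is a *weak solution* of the associated VI, that is, a point $\hat\theta\in\Theta$ such that

$$
\langle F(\theta),\theta-\hat\theta\rangle\ge0\qquad\text{for all }\theta\in\Theta. \tag{2}
$$

**Remark.** Wei et al. [2021] also take $\Theta$ to be compact, so that a weak solution exists. We bound the error of every weak solution and do not use compactness.

## 4 Non-asymptotic error bound

**Bound on estimation error.** We need two assumptions.

**Assumption 1.** There is $m_g>0$ such that $g(b)-g(a)\ge m_g(b-a)$ for all $a\le b$ in $I$.

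**Assumption 2.** There is a constant $M_w>0$ such that $\|w_t\|_\infty\le M_w$ almost surely for every $t$.

Assumption 2 is that of Wei et al. [2021]. Assumption 1 follows by the mean value theorem from theirs, which requires a monotone differentiable link with $m_g\le|g'|\le M_g$. As in their proof, monotone means nondecreasing; Appendix A.3 discusses decreasing links.

Set $B=M_w\sqrt N$, and define the residuals, the normalized features and the accumulated noise by

$$
\eta_t=y_t-p_t,\qquad u_t=w_t/B,\qquad S_t=\sum_{\tau=1}^t\eta_\tau u_\tau,\qquad S_0=0 .
$$

Then $\|u_t\|_2\le1$ and $F(\theta^\star)=-BS_T/T$.

**Lemma 1.** Let $y_t\in\{0,1\}$ be adapted to $(\mathcal H_t)$, with conditional means $p_t$, and let $u_t$ be $\mathcal H_{t-1}$-measurable with $\|u_t\|_2\le1$. Then

$$
\mathbb E\exp\big(\|S_T\|_2^2/T\big)\le4 .
$$

**Theorem 1 (Upper bound on $\|\hat\theta-\theta^\star\|_2$).** Suppose that Assumptions 1 and 2 hold. Let $\lambda_1$ be the least eigenvalue of $\frac1T\sum_{t=1}^Tw_tw_t^\top$, and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, every weak solution $\hat\theta$ of (2) satisfies

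$$
\|\hat\theta-\theta^\star\|_2
\le\frac{M_w}{m_g\lambda_1}\sqrt{\frac{N\log(4/\epsilon)}{T}}
\le\frac{M_w}{m_g\lambda_1}\sqrt{\frac{N\log(2N/\epsilon)}{T}}, \tag{3}
$$

where the bounds are read as $+\infty$ if $\lambda_1=0$.

The last bound in (3) is Theorem 1 of Wei et al. [2021]. Lemma 1 and Theorem 1 are proved in full in Appendix A.1.

**Remarks.** (i) The eigenvalue $\lambda_1$ is random, and no stationarity or mixing is assumed. (ii) Assumption 2 enters only through $\|w_t\|_2\le B$. Hence $M_w\sqrt N$ may be replaced by any constant that bounds the Euclidean norms of the features. (iii) The standard dimension-free inequality [Pinelis, 1994, Theorem 3.5] would not suffice in place of Lemma 1. For increments of norm at most one it gives $\mathbb P(\|S_T\|_2\ge r)\le2e^{-r^2/(2T)}$. This leads to the factor $2\log(2/\epsilon)$, which exceeds $\log(2N/\epsilon)$ when $\epsilon<2/N$.

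**Sharp constant.** The proof of Lemma 1 uses the crude bound $\eta_t^2\le1$. Keeping this term gives the following refinement, which Theorem 1 does not need (see Appendix A.2 for the proof).

**Proposition 1.** The constant $4$ in Lemma 1, and hence in (3), can be replaced by $\sqrt2$. No smaller constant is valid in Lemma 1 for all $T$.

In particular, the bound of Wei et al. [2021] also holds in the degenerate model with an intercept only, where $N=1$.

## 5 Discussion

The earlier proof is itself short once its cited results are granted. Table 1 compares the two arguments with those results unfolded.

Table 1: Steps in the two proofs.

| Task | Coordinatewise proof | Present proof |
|---|---|---|
| One observation | Hoeffding's lemma | Its Bernoulli case |
| Accumulation over time | A recursion for each signed coordinate, with a free parameter | One recursion, obtained by expanding a square |
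| Tail bound | Markov's inequality, then optimization of the parameter | Markov's inequality |
| Euclidean norm of the noise | Union bound over $2N$ events, then comparison of norms | Already controlled, given $\lVert w_t\rVert_2\le B$ |
| From noise to error | Strong monotonicity lemma, weak-solution lemma, Cauchy–Schwarz | One substitution into (2), Cauchy–Schwarz |

The main saving is that the noise is never split into coordinates. This is also why $N$ disappears from the logarithm.

We do not claim that (3) is the best numerical bound. A careful coordinatewise argument, using the conditional range of each increment, gives $\frac12\log(2N/\epsilon)$ in place of our $\log(4/\epsilon)$, and this is smaller when $N<8/\epsilon$. Also, like the original theorem, ours is expressed through the observed $\lambda_1$. Bounding that eigenvalue from below in advance requires further assumptions on the series.

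## References

Kazuoki Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

Zaiwei Chen, Siva Theja Maguluri, and Martin Zubeldia. Concentration of contractive stochastic approximation: Additive and multiplicative noise. *arXiv:2303.15740*, 2023.

Fan Chung and Linyuan Lu. Concentration inequalities and martingale inequalities: a survey. *Internet Mathematics*, 3(1):79–127, 2006.

Nicholas J. A. Harvey, Christopher Liaw, Yaniv Plan, and Sikander Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *Conference on Learning Theory*, 2019.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Anatoli Juditsky and Arkadi Nemirovski. Signal recovery by stochastic optimization. *Automation and Remote Control*, 80(10):1878–1893, 2019. Numbering as in arXiv:1903.07349.

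Anatoli Juditsky, Arkadi Nemirovski, Liyan Xie, and Yao Xie. Convex parameter recovery for interacting marked processes. *IEEE Journal on Selected Areas in Information Theory*, 2020. arXiv:2003.12935.

Tomas Juškevičius and Matas Šileikis. Concentration inequalities for vector-valued martingales. *arXiv:2610.31449*, 2026.

Olav Kallenberg and Rafał Sztencel. Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields*, 88(2):215–247, 1991.

Zijian Liu, Ta Duy Nguyen, Thien H. Nguyen, Alina Ene, and Huy L. Nguyen. High probability convergence of stochastic gradient methods. *arXiv:2302.14843*, 2023.

H. Brendan McMahan and Francesco Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. In *Conference on Learning Theory*, 2014. arXiv:1403.0628.

George J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29(3):341–346, 1962.

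Iosif Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

Herbert Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41(5):1397–1409, 1970.

Song Wei, Yao Xie, Christopher S. Josef, and Rishikesan Kamaleswaran. Inferring Granger causality from irregularly sampled time series. *arXiv:2106.02600*, June 2021. Later retitled *Causal graph discovery from self and mutually exciting time series*.

Linglingzhi Zhu, Jonghyeok Lee, and Yao Xie. Beyond maximum likelihood: Variational inequality estimation for generalized linear models. *arXiv:2511.03087*, 2025.

## A Technical details

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$.

### A.1 Proof of Theorem 1

*Proof of Lemma 1.* We start with the Bernoulli case of Hoeffding's lemma. For $p\in[0,1]$, the function $\psi(x)=\log(1-p+pe^x)-px$ has $\psi(0)=\psi'(0)=0$ and $\psi''=q(1-q)\le1/4$, where $q=pe^x/(1-p+pe^x)$. Hence $\psi(x)\le x^2/8$. Taking $p=p_t$ gives

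$$
\mathbb E_{t-1}e^{x\eta_t}\le e^{x^2/8}\qquad\text{for every }\mathcal H_{t-1}\text{-measurable }x. \tag{4}
$$

Let $U_t=\exp\big(2\|S_t\|^2/(T+t)\big)$. Fix $1\le t\le T$ and put $n=T+t$. Since $\|\eta_tu_t\|\le1$,

$$
\|S_t\|^2\le\|S_{t-1}\|^2+2\eta_t\langle S_{t-1},u_t\rangle+1 .
$$

Apply (4) with $x=4\langle S_{t-1},u_t\rangle/n$, for which $x^2/8\le2\|S_{t-1}\|^2/n^2$. Because $\frac1n+\frac1{n^2}\le\frac1{n-1}$, we obtain

$$
\mathbb E_{t-1}U_t\le\exp\left(\frac2n+2\Big(\frac1n+\frac1{n^2}\Big)\|S_{t-1}\|^2\right)\le e^{2/n}\,U_{t-1}.
$$

Now $U_0=1$ and $\sum_{n=T+1}^{2T}1/n\le\log2$, so $\mathbb E\exp(\|S_T\|^2/T)=\mathbb EU_T\le4$. $\square$

*Proof of Theorem 1.* Let $h=\hat\theta-\theta^\star$ and $0<s<1$. The point $\theta=\theta^\star+sh$ lies in $\Theta$, and $\theta-\hat\theta=-(1-s)h$. Substituting it into (2) gives

$$
\begin{aligned}
0\ge\langle F(\theta),h\rangle
&=\frac1T\sum_{t=1}^T(w_t^\top h)\big[g(w_t^\top\theta^\star+s\,w_t^\top h)-g(w_t^\top\theta^\star)\big]-\frac BT\langle S_T,h\rangle\\
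&\ge s\,m_g\lambda_1\|h\|^2-\frac BT\|S_T\|\,\|h\| ,
\end{aligned}
$$

since the $t$-th summand is at least $s\,m_g(w_t^\top h)^2$ by Assumption 1. Letting $s\uparrow1$ shows that every weak solution satisfies

$$
m_g\lambda_1\|h\|\le B\|S_T\|/T .
$$

By Lemma 1 and Markov's inequality, $\|S_T\|^2\le T\log(4/\epsilon)$ with probability at least $1-\epsilon$. Since $B=M_w\sqrt N$ and $4\le2N$, this proves (3). $\square$

### A.2 Sharp constant

*Proof of Proposition 1.* Keep $n$, $x$ and $U_t$ from the proof of Lemma 1, and let $c=1-2p_t$. For both values of $y_t$ we have $\eta_t^2=(1-c^2)/4+c\eta_t$. Using $\|\eta_tu_t\|^2\le\eta_t^2$ in the expansion of $\|S_t\|^2$, and then (4), gives

$$
\log\mathbb E_{t-1}U_t\le\frac{2\|S_{t-1}\|^2}{n}+\frac{1-c^2}{2n}+\frac18\Big(x+\frac{2c}{n}\Big)^2 .
$$

Since $(a+b)^2\le\frac n{n-1}a^2+nb^2$, the last term is at most $\frac{2\|S_{t-1}\|^2}{n(n-1)}+\frac{c^2}{2n}$. Hence $\mathbb E_{t-1}U_t\le e^{1/(2n)}U_{t-1}$, and $\mathbb EU_T\le\sqrt2$. The proof of Theorem 1 then goes through with $\sqrt2$ in place of $4$.

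For sharpness, let the $y_t$ be independent fair bits, and let every $u_t$ equal one fixed unit vector. By the central limit theorem, $\|S_T\|^2/T$ converges in distribution to $Z^2/4$, with $Z$ standard normal. Fatou's lemma gives $\liminf_{T\to\infty}\mathbb E\exp(\|S_T\|^2/T)\ge\mathbb Ee^{Z^2/4}=\sqrt2$. $\square$

### A.3 Decreasing link functions

If $g'\le-m_g$, replace $(g,y_t)$ by $(1-g,1-y_t)$ and keep the features. This preserves the form of (1) and turns $F$ into $-F$, which is the monotone field in this case. Theorem 1 then applies to the VI for $-F$.

The change of sign is necessary. Take $g(x)=1-x$, $w_t=(1,y_{t-1})^\top$, $\Theta=[0,\frac12]\times\{0\}$ and $\theta^\star=(\frac12,0)^\top$, so that the $y_t$ are independent fair bits. With probability at least $1/2$ their sample mean is at most $1/2$, and then $\hat\theta=0$ solves (2) for the original field $F$. Its error is $1/2$ for every $T$, although $\lambda_1$ converges to a positive constant.
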